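# Limits of Linear-Time Kernel Machines

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kernel machines are trained by solving quadratic programs whose size is quadratic in the number $m$ of patterns. The core vector machine and its generalization raised the hope that approximate solutions can be found in time linear in $m$. Known lower bounds leave this open, because they either demand very high accuracy or hide the patterns behind a kernel oracle. In this paper, we show that approximation does not suffice. Unless the hyperclique hypothesis and the Set Cover Conjecture both fail, no algorithm trains the two-norm Gaussian support vector machine in time $m^{1+o(1)}\mathrm{poly}(d)$ in dimension $d$, even with penalty $C=1$ and fixed relative error $10^{-6}$. We then identify what determines the training time. For every bounded kernel, support vector regression with a fixed relative duality gap has exactly the same time exponent as one coarse evaluation of a kernel expansion on the data. That exponent also suffices for classification, ranking, imbalanced data, and the one-norm classification error.**

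***Index Terms*—Approximation algorithms, core vector machines (CVMs), fine-grained complexity, kernel methods, kernel summation, support vector machines (SVMs).**

## I. Introduction

A training set of $m$ patterns in $\mathbb R^d$ consists of about $md$ numbers. The quadratic program (QP) of a support vector machine (SVM) or of support vector regression (SVR) has $m^2$ coefficients. Whether training can nevertheless take time linear in $m$ is a basic question about kernel methods. It has motivated decomposition methods [4], low-rank approximations [5], and random features [6].

The core vector machine (CVM) [2] approaches the question through core-sets for the minimum enclosing ball [3]. Tsang, Kwok, and Zurada [1] extended it to arbitrary kernels, SVR, and ranking. For a fixed tolerance, their algorithm is linear in $m$. They closed by asking how to incorporate kernel-specific data structures and the one-norm error.

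However, that tolerance refers to the radius of a ball. It does not give a fixed approximation ratio for the SVM objective (Section II-B). The existing negative results do not exclude such a ratio in linear time, for one of two reasons.

1) Some concern restricted access to the data. The bounds of Cesa-Bianchi, Mansour, and Shamir [7] do not apply to algorithms that use the coordinates of the patterns.
2) Others concern high accuracy. The closest work is that of Backurs, Indyk, and Schmidt [8]. Under the strong exponential time hypothesis, they prove almost quadratic hardness for the Gaussian SVM at relative error $\exp(-\omega(\log^2 m))$. Related bounds for kernel matrices require a vanishing error or a modified matrix [9], [10].

At fixed accuracy, in contrast, subquadratic kernel matrix-vector products are known under a sparsity assumption [11].

In this paper, we prove two results. Theorem 1 conditionally excludes almost-linear training of the Gaussian SVM when the penalty and the accuracy are absolute constants. To our knowledge, it is the first superlinear lower bound in this regime for unrestricted algorithms. Theorem 2 is unconditional. It shows, kernel by kernel, that regression training and kernel summation have the same exponent. Thus every fast summation method yields an equally fast training method, and every fast regression solver yields an equally fast summation method.

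We use several known ideas: the flat limit of the Gaussian kernel [12], random self-reduction of polynomials [13], and reductions from hard problems to polynomial evaluation [14], [15]. The passage from summation to training builds on dual coordinate ascent [16], its block form [17], and iterative refinement. Multilevel solvers for linear systems appear in [18].

Section II fixes the setting. Section III gives the lower bound, and Section IV the equivalence. Section V treats further kernel methods, and Section VI concludes. Proofs are in the Appendix.

## II. Approximate Training

### A. Kernel Methods as QP Problems

Let $\mathbf K$ be the kernel matrix of $\mathbf x_1,\dots,\mathbf x_m$, and let a prime denote transposition. A training algorithm outputs the coefficients $\boldsymbol\alpha\in\mathbb R^m$ of a function $\sum_i\alpha_ik(\mathbf x_i,\cdot)$. For convex losses $\ell_i\ge0$, the primal and dual objectives are

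$$P(\boldsymbol\alpha)=\tfrac12\boldsymbol\alpha'\mathbf K\boldsymbol\alpha+\sum_i\ell_i((\mathbf K\boldsymbol\alpha)_i),\qquad D(\boldsymbol\alpha)=\tfrac12\boldsymbol\alpha'\mathbf K\boldsymbol\alpha+\sum_ih_i(\alpha_i),\tag{1}$$

where $h_i(a)=\sup_z(-az-\ell_i(z))$. By duality, $P^*=\min P=-\min D$. We call $\boldsymbol\alpha$ a *$(1+\epsilon)$-approximation* if $P(\boldsymbol\alpha)\le(1+\epsilon)P^*$. It has *relative gap* $\epsilon$ if the stronger bound $P(\boldsymbol\alpha)+D(\boldsymbol\alpha)\le\epsilon P^*$ holds.

A loss is *$C$-smooth* if its derivative is $C$-Lipschitz. Then $h_i$ is $(1/C)$-strongly convex. Two examples are

- the L2-SVM, with $y_i=\pm1$ and $\ell_i(z)=\frac C2(1-y_iz)_+^2$;
- L2-SVR, with $y_i\in\mathbb R$ and $\ell_i(z)=\frac C2(|y_i-z|-\bar\varepsilon)_+^2$.

A penalized bias, as used in [1], amounts to replacing $k$ by $k+1$. The Gaussian kernel is $\exp(-\|\mathbf x-\mathbf y\|^2/2)$, and our results for it hold with or without this bias.

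### B. The Guarantee of the CVM

For the L2-SVM, the CVM minimizes a quadratic form over the simplex. The minimum equals $1/(2P^*)$, and the squared radius of the ball is a constant minus this number. A $(1+\epsilon)$-approximate ball therefore determines $1/P^*$ up to an *additive* error $O(\epsilon)$. On noisy data, $P^*=\Theta(m)$. A fixed ratio then calls for $\epsilon=O(1/m)$, and the time bound $O(m/\epsilon^2+1/\epsilon^4)$ of [1] is no longer linear.

### C. Complexity Assumptions

Algorithms may be randomized, with success probability $2/3$. Theorem 1 needs only one of the following assumptions.

1) *Hyperclique hypothesis* for a given $h\ge3$ [19]: for every fixed $l>h$, detecting an $l$-clique in an $h$-uniform hypergraph on $\nu$ vertices takes time $\nu^{l-o(1)}$.
2) *Set Cover Conjecture* [20]: for every $\delta>0$ there is a $\Delta$ such that set cover on $\nu$ elements, with sets of size at most $\Delta$, has no $O(2^{(1-\delta)\nu})$-time algorithm.

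We boost success probabilities by the following *selection rule* [21]. Among several candidate vectors, choose the one whose smallest surrounding ball with more than half of the candidates has the least radius. If more than half of the candidates lie within distance $R$ of a target, the chosen one lies within $3R$.

## III. A Lower Bound for the Gaussian Kernel

### A. Motivating Example: Multilinear Forms

Fix a degree $r\ge2$ and let $n\to\infty$. Constants in this section may depend on $r$. A tensor $\mathbf T$ with $n^r$ entries defines the form

$$T(\mathbf u)=\sum_{\mathbf i\in[n]^r}T_{\mathbf i}\,u^1_{i_1}\cdots u^r_{i_r},\qquad\mathbf u=(\mathbf u^1,\dots,\mathbf u^r).$$

We wish to evaluate it at queries $\mathbf u_1,\dots,\mathbf u_M$. All entries of the tensor and of the queries lie in $\{0,\dots,n-1\}$. Direct evaluation costs $n^r$ per query. We will show that linear-time training reduces the exponent to a constant independent of $r$.

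The training set has two parts. One part forces the classifier to imitate the form. The other consists of the queries, each carrying a guess of its value. The coefficient that a query receives then reveals the error of its guess. A coarse solution shrinks the errors by a constant factor, so logarithmically many rounds give almost all values exactly.

### B. The Training Set

Put

$$A=n^{3r},\quad H=n^{3r+1},\quad\rho=H^{-(r+2)},\quad M=\rho^{-(2r+1)}=n^{a(r)},$$

where $a(r)=(3r+1)(r+2)(2r+1)$. Suppose we hold guesses $t_q\in[0,n^{2r+1}]$ and a scale $\sigma\in[1/n,n^{2r+1}]$ such that

$$\sum_{q=1}^M\delta_q^2\le M,\qquad\delta_q=\frac{t_q-T(\mathbf u_q)}\sigma.\tag{2}$$

A *token* is a pair $(\mathbf u,t)$. With $\mathbf e_i$ the standard basis vectors, we use three kinds of labeled tokens.

1) *Queries:* each $(\mathbf u_q,t_q)$, once with each label.
2) *Anchors:* for each $\mathbf i\in[n]^r$, the token $((A\mathbf e_{i_1},\mathbf e_{i_2},\dots,\mathbf e_{i_r}),AT_{\mathbf i})$, taken $M/n^r$ times with each label.
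3) *Scale:* the token $(\mathbf 0,\sigma)$, taken $48M$ times with label $+1$ and $16M$ times with label $-1$.

For $\mathbf s\in\{\pm1\}^r$, let $\chi(\mathbf s)=s_1\cdots s_r$. A token with label $y$ produces the $2^r$ patterns

$$\mathbf z^{\mathbf s}=(\rho s_1\mathbf u^1,\dots,\rho s_r\mathbf u^r,\ \rho^r\chi(\mathbf s)t)\quad\text{with labels }\chi(\mathbf s)y.\tag{3}$$

This gives $m=68\cdot2^rM$ labeled patterns $(\mathbf z_i,y_i)$. Finally, we append random coordinates:

$$\mathbf x_i=(\mathbf z_i,\sqrt\mu\,\mathbf v_i),\qquad\mathbf v_i\text{ independent and uniform in }\{\pm n^{-1/2}\}^n.\tag{4}$$

Here $\mu$ is a large constant. The dimension is $d=(r+1)n+1$. The extra coordinates ensure that a nearly optimal classifier must have nearly the right coefficients.

To read these coefficients, define $\zeta(g)=\frac12[(1+g)_+-(1-g)_+]$. This is an increasing bijection of $\mathbb R$ with a 2-Lipschitz inverse.

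**Algorithm 1** Evaluation by training.

Step 1): Set all $t_q=0$ and $\sigma=n^{2r+1}$.

Step 2): Train the Gaussian L2-SVM with $C=1$ on (4). Repeat $O(\log n)$ times with fresh $\mathbf v_i$, and choose $\boldsymbol\alpha$ by the selection rule.

Step 3): Let $\alpha_{q,y,\mathbf s}$ be the coefficient of the pattern produced by query $q$, label $y$, and signs $\mathbf s$. Compute
$$c_q=-2^{-r}\sum_{\mathbf s}\chi(\mathbf s)(\alpha_{q,+1,\mathbf s}+\alpha_{q,-1,\mathbf s}).$$

Step 4): Replace $t_q$ by $t_q-2\sigma\zeta^{-1}(c_q)$, clipped to $[0,n^{2r+1}]$. Replace $\sigma$ by $0.8\sigma$.

Step 5): If $\sigma\ge1/n$, return to Step 2). Otherwise round each $t_q$ to the nearest integer.

### C. Properties

Let $\theta=\mathbb E\exp(\mu(\mathbf v_1'\mathbf v_2-1))\in[e^{-\mu},1]$. Let $(F^\circ,b^\circ)$ minimize

$$\frac{\|F\|^2}{2\theta}+\frac{b^2}2+\frac14\sum_i\big(1-y_i(F(\mathbf z_i)+b)\big)_+^2\tag{5}$$

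over $F$ in the Gaussian reproducing kernel Hilbert space, with $b=0$ if there is no bias. The dual solution of (5) is

$$\alpha_i^\circ=\tfrac12y_i\big(1-y_i(F^\circ(\mathbf z_i)+b^\circ)\big)_+.\tag{6}$$

*Lemma 1:* Let $\epsilon=10^{-6}$, let $\mu$ be a sufficiently large constant, and let $n$ be large. With probability at least $0.9$, every $(1+\epsilon)$-approximation for (4) satisfies $\|\boldsymbol\alpha-\boldsymbol\alpha^\circ\|\le3\sqrt{\epsilon m}$.

The *value* of $F$ at a token will mean its value at the pattern (3) with $\mathbf s=\mathbf 1$. Let $F^\circ_q$ be the value of $F^\circ$ at query $q$.

*Lemma 2:* We have $b^\circ=0$ and $F^\circ(\mathbf z^{\mathbf s})=\chi(\mathbf s)F^\circ(\mathbf z^{\mathbf 1})$. If (2) holds and $n$ is large, then $\sum_q(2F^\circ_q-\delta_q)^2\le0.36^2M$.

*Proposition 1:* Suppose that a $(1+10^{-6})$-approximation for the Gaussian L2-SVM with $C=1$ can be found in time $O(m^{1+1/a(r)}d^c)$, where $c\ge1$. Then, for every prime $p$ with $r+1<p\le n$, a form of degree $r$ can be evaluated modulo $p$ at any $M$ queries in time $O(Mn^{c+2})$. The failure probability can be made any inverse polynomial in $n$.

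Our first main result follows.

*Theorem 1:* Assume the hyperclique hypothesis for some $h\ge3$, or assume the Set Cover Conjecture. For every $c$ there is an $\eta>0$ such that no algorithm finds a $(1+10^{-6})$-approximation for the Gaussian L2-SVM with $C=1$ in time $O(m^{1+\eta}d^c)$. The same holds for Gaussian L2-SVR with $C=1$, $\bar\varepsilon=0$, and targets $\pm1$.

The algorithm in Theorem 1 need only output the coefficients of a good predictor. It need not supply slack variables, a dual solution, or the objective value.

## IV. Training and Kernel Summation

### A. The Summation Problem

Now let $k$ be any kernel, scaled so that $k(\mathbf x,\mathbf x)\le1$. Suppose it can be evaluated in time $O(d^c)$ on patterns of size $d$, where $c\ge1$. For $\lambda>0$, write

$$N_\lambda(\boldsymbol\beta)=\sqrt{\boldsymbol\beta'(\mathbf K+\lambda\mathbf I)\boldsymbol\beta}.$$

*Kernel summation* is the following task. Given $m$ patterns, possibly repeated, and weights $\boldsymbol\beta\in\mathbb R^m$, find $\mathbf f$ with

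$$\|\mathbf f-\mathbf K\boldsymbol\beta\|\le N_1(\boldsymbol\beta).\tag{7}$$

This is a coarse requirement. For a trained SVM with $C=1$ and $P^*=\Theta(m)$, it permits a constant error per pattern.

A task *admits exponent* $\tau$ if, for every $\eta>0$, it can be done in $O(m^{\tau+\eta}d^c)$ operations. We assume that $h_i$ plus a convex quadratic in one variable can be minimized in constant time. This holds for all losses named in this paper.

*Theorem 2:* For every such kernel and every $\tau\ge1$, the following are equivalent.

1) Kernel summation admits exponent $\tau$.
2) For every $\eta>0$, every problem (1) with $C$-smooth losses can be solved to relative gap $\epsilon\le1$ in $O((\lceil C\rceil m/\epsilon)^{\tau+\eta}d^c)$ operations.
3) For every fixed $\epsilon>0$, solving L2-SVR with $\bar\varepsilon=0$ and a given $C\le1$ to relative gap $\epsilon$ admits exponent $\tau$.

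In particular, a solver with an arbitrary dependence on $\epsilon$ can always be converted into one with a polynomial dependence.

### B. The Two Reductions

Both reductions use a large constant integer $Q$. The first is a decomposition method that solves its working-set problems recursively.

**Algorithm 2** Halving the dual error.

Step 1): Set $\boldsymbol\alpha=\mathbf 0$. If $m\le Q$, perform $2m$ exact minimizations in random coordinates and return.

Step 2): Compute $\mathbf f$ with $\|\mathbf f-\mathbf K\boldsymbol\alpha\|\le N_1(\boldsymbol\alpha)/(256Q)$.

Step 3): Draw $\lceil m/Q\rceil$ independent uniform indices, and let $B$ be their set.

Step 4): Apply Algorithm 2 to $\frac12\boldsymbol\gamma'\mathbf K\boldsymbol\gamma+\sum_{i\in B}[f_i\gamma_i+h_i(\alpha_i+\gamma_i)]$, with $\boldsymbol\gamma$ supported on $B$. Add the result to $\boldsymbol\alpha$.

Step 5): Return $\boldsymbol\alpha$ after $32Q$ rounds of Steps 2)–4).

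The second reduction builds procedures $E_\lambda$ which, with $\delta=1/(12Q)$, satisfy

$$\|E_\lambda(\boldsymbol\beta)-\mathbf K\boldsymbol\beta\|\le\delta\sqrt\lambda\,N_\lambda(\boldsymbol\beta).\tag{8}$$

For very large $\lambda$ the zero vector suffices. Training lets us decrease $\lambda$.

**Algorithm 3** $E_{\lambda/Q}$ from $E_\lambda$.

Step 1): Set $\mathbf y=E_\lambda(\boldsymbol\beta)+\lambda\boldsymbol\beta$.

Step 2): Solve L2-SVR with targets $\mathbf y$, $\bar\varepsilon=0$, and $C=1/\lambda$ to relative gap $\delta^4$. Call the result $\boldsymbol\alpha$.

Step 3): Form the candidate $\mathbf y-\lambda\boldsymbol\alpha-E_\lambda(\boldsymbol\alpha-\boldsymbol\beta)$.

Step 4): Produce $c_0$ independent candidates, for an absolute constant $c_0$, and apply the selection rule.

## V. Example Applications to Other Kernel Methods

### A. Imbalanced Data and Ranking

Individual penalties $C_i\le C$ are covered directly by Theorem 2. In the ranking SVM with two-norm error, a pattern is a pair of documents, and its feature vector is the difference of theirs. Summation on $m$ pairs reduces to summation on $2m$ documents with weights $\pm\beta_i$. This loses a factor of two in (7), which replication removes [see (11)]. Hence ranking admits the summation exponent, measured in the number of pairs.

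### B. The One-Norm Error

Let $\ell_i(z)=C(1-y_iz)_+$ and $\epsilon\le1/2$. The loss

$$\tilde\ell_i(z)=\max_{0\le a\le C}\Big[a(1-y_iz)-\frac{\epsilon a^2}{2C}\Big]$$

is $(C/\epsilon)$-smooth and satisfies $C(1-\epsilon-y_iz)_+\le\tilde\ell_i(z)\le\ell_i(z)$. Solve the smoothed problem $\tilde P$ to relative gap $\epsilon$. Then

$$P\Big(\frac{\boldsymbol\alpha}{1-\epsilon}\Big)\le\frac{\tilde P(\boldsymbol\alpha)}{(1-\epsilon)^2}\le\frac{1+\epsilon}{(1-\epsilon)^2}P^*.$$

So, for fixed $C$ and $\epsilon$, the standard L1-SVM admits the summation exponent too. For example, expansions in the string kernels of [22] can be evaluated in linear time with suffix trees. Their normalized versions therefore have $\tau=1$. This addresses both questions from [1] mentioned in Section I.

### C. An Explicit Exponent for Regression

*Corollary 1:* If the Gaussian kernel satisfies statement 3) of Theorem 2, then $3r$-cliques in $\nu$-vertex graphs can be detected in time $O(\nu^{2\tau r+c_1})$, with $c_1$ independent of $r$.

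The classical bound is $\nu^{\omega r+o(1)}$, where $\omega$ is the matrix multiplication exponent [23]. If that bound is optimal, then $\tau\ge\omega/2$. Any $\tau<3/2$ would already beat exhaustive search for cliques by a polynomial factor.

## VI. Conclusion

Under either of two standard assumptions, the Gaussian L2-SVM cannot be trained in almost-linear time, even at a fixed penalty and a fixed approximation ratio. For every bounded kernel, the exponent of regression training equals that of coarse kernel summation, and it bounds the exponents of the other methods considered here.

Some questions remain. The constant $\eta$ in Theorem 1 is small and depends on $c$, and the bound $\tau\ge\omega/2$ is empty if $\omega=2$. We have not determined the exact exponent of the Gaussian kernel. The lower bound also does not cover the one-norm error, or the easier task of estimating $P^*$ alone.

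## Appendix: Proofs

*Proof of Lemma 1:* Let $\mathbf K_0$ be the Gaussian matrix of the $\mathbf z_i$, let $\mathbf G=[\mathbf v_i'\mathbf v_j]$, and let $\circ$ denote the entrywise product. Put $\pi_j=e^{-\mu}\mu^j/j!$ and $\theta_j=\mathbb E(\mathbf v_1'\mathbf v_2)^j$. The Gaussian matrix of the $\mathbf x_i$ equals $\theta\mathbf K_0+\mathbf R$, where

$$\mathbf R=\mathbf K_0\circ\sum_{j\ge0}\pi_j(\mathbf G^{\circ j}-\theta_j\mathbf 1\mathbf 1').$$

Each summand is positive semidefinite. Indeed, the kernel $(\mathbf v'\mathbf w)^j$ on the cube expands in parity functions with nonnegative coefficients, and $\theta_j$ is its constant term. Thus $\mathbf R\succeq0$ by the Schur product theorem. Also, $\mathbb E\mathbf R=(1-\theta)\mathbf I$.

Choose a constant $J$ with $m\le n^{J/4}$, and then $\mu$ with $\sum_{j>J}\pi_j\ge1-\epsilon/2$. By Hoeffding's inequality, each off-diagonal entry of $\mathbf G$ exceeds $n^{-1/3}$ in absolute value with probability at most $2\exp(-n^{1/3}/2)$. So, with probability $1-o(1)$, none does. On this event, uniformly in $j>J$,

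$$\|\mathbf G^{\circ j}-\theta_j\mathbf 1\mathbf 1'-\mathbf I\|\le2mn^{-J/3}+o(1)=o(1).$$

Since $\mathbf K_0$ has unit diagonal, the Schur product theorem gives

$$\mathbf R\succeq(1-\epsilon)\mathbf I.\tag{9}$$

Let $D_0$ be the dual objective of (5). It is 2-strongly convex, and

$$D(\boldsymbol\alpha)=D_0(\boldsymbol\alpha)+\tfrac12\boldsymbol\alpha'(\mathbf R-\mathbf I)\boldsymbol\alpha.$$

Let $\boldsymbol\alpha^*$ minimize $D$. The optimal total losses of the two problems are $\|\boldsymbol\alpha^*\|^2/2$ and $\|\boldsymbol\alpha^\circ\|^2$. Comparison with the zero function gives $P^*\le m/2$, $\|\boldsymbol\alpha^*\|^2\le m$, and $\|\boldsymbol\alpha^\circ\|^2\le m/4$.

The vector $\boldsymbol\alpha^\circ$ does not depend on the $\mathbf v_i$. Hence $X=(\boldsymbol\alpha^\circ)'(\mathbf R-(1-\epsilon)\mathbf I)\boldsymbol\alpha^\circ$ has mean at most $\epsilon m/4$. It is always at least $-m/4$, and it is nonnegative under (9). By Markov's inequality, (9) and $X\le5\epsilon m$ hold together with probability at least $0.9$. In that case,

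$$D_0(\boldsymbol\alpha^*)-\tfrac12\epsilon m\le D(\boldsymbol\alpha^*)\le D(\boldsymbol\alpha^\circ)\le D_0(\boldsymbol\alpha^\circ)+\tfrac52\epsilon m,$$

so $\|\boldsymbol\alpha^*-\boldsymbol\alpha^\circ\|^2\le3\epsilon m$.

The primal objective is 1-strongly convex in the Hilbert norm. By (9), every $(1+\epsilon)$-approximation therefore satisfies $(1-\epsilon)\|\boldsymbol\alpha-\boldsymbol\alpha^*\|^2\le2\epsilon P^*\le\epsilon m$. The triangle inequality finishes the proof. ■

*Proof of Lemma 2:* The sign changes in (3) are orthogonal maps. Composing $F$ with one of them and multiplying $(F,b)$ by $\chi(\mathbf s)$ leaves (5) unchanged. The minimizer is unique, which proves the first assertion. Call a function *equivariant* if each sign change multiplies it by $\chi(\mathbf s)$.

*Linearization.* Every function in the Hilbert space has an expansion over multi-indices,

$$F(\mathbf z)=e^{-\|\mathbf z\|^2/2}\sum_{\mathbf j}\frac{c_{\mathbf j}\mathbf z^{\mathbf j}}{\sqrt{\mathbf j!}},\qquad\|F\|^2=\sum_{\mathbf j}c_{\mathbf j}^2.$$

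Write $\mathbf z=(\mathbf z_{(1)},\dots,\mathbf z_{(r)},z_0)$. A monomial can occur in an equivariant function only if its degree in each block, plus its degree in $z_0$, is odd. Summing over these monomials,

$$\sum_{\mathbf j}\frac{\mathbf z^{2\mathbf j}}{\mathbf j!}=\cosh(z_0^2)\prod_l\sinh\|\mathbf z_{(l)}\|^2+\sinh(z_0^2)\prod_l\cosh\|\mathbf z_{(l)}\|^2.$$

All our patterns have $\|\mathbf z_{(l)}\|\le\rho H$ and $|z_0|\le(\rho H)^r$. Call $z_0$ and the products of one variable from each block the *leading* monomials. They contribute $z_0^2+\prod_l\|\mathbf z_{(l)}\|^2$ to the sum, and the others contribute $O((\rho H)^{2r+4})$. The prefactor of $F$ is $1-O((\rho H)^2)$. By Cauchy–Schwarz, the value of an equivariant $F$ at a token is

$$W(\mathbf u)+wt+O\big(\|F\|(\rho H)^{r+2}\big).\tag{10}$$

Here $(\mathbf W,w)$ is $\rho^r$ times the vector of leading coefficients, and $W(\cdot)$ is the form with tensor $\mathbf W$. If $\|F\|=O(\sqrt M)$, the remainder is $O(\sqrt\rho)=o(1)$, uniformly over the tokens. This applies to $F^\circ$, by comparison with the zero function.

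*Comparison.* Let $\hat F$ have only leading coefficients, chosen so that $(\mathbf W,w)=(-\mathbf T,1)/(2\sigma)$. This vector has norm at most $H$, so $\|\hat F\|^2\le H^2\rho M=o(M)$. Up to $o(1)$, the value of $\hat F$ is $\delta_q/2$ at query $q$, $0$ at each anchor, and $1/2$ at the scale token.

A token of value $g$ taken with both labels has loss $L(g)=(1-g)_+^2+(1+g)_+^2$, which lies between $2+g^2$ and $2+2g^2$. For the scale token, the relevant function is $L_3(g)=3(1-g)_+^2+(1+g)_+^2$. It satisfies $L_3(\frac12)=3$ and $L_3(g)\ge3+(g-\frac12)^2$. For equivariant $F$, with values $F_{\mathbf i}$ at the anchors and $F_{\rm sc}$ at the scale token, the sum in (5) is $2^r$ times

$$\sum_qL(F_q)+\frac M{n^r}\sum_{\mathbf i}L(F_{\mathbf i})+16M\,L_3(F_{\rm sc}).$$

Comparing $F^\circ$ with $\hat F$ and using (2), we obtain

$$\frac M{n^r}\sum_{\mathbf i}(F^\circ_{\mathbf i})^2+16M\big(F^\circ_{\rm sc}-\tfrac12\big)^2\le\frac M2+o(M).$$

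Now let $(\mathbf W,w)$ belong to $F^\circ$. By (10), $F^\circ_{\rm sc}=w\sigma+o(1)$ and $F^\circ_{\mathbf i}=A(W_{\mathbf i}+wT_{\mathbf i})+o(1)$. Hence

$$|2w\sigma-1|\le8^{-1/2}+o(1),\qquad\|\mathbf W+w\mathbf T\|\le n^{r/2}/A.$$

The tensor $\mathbf u_q^1\otimes\dots\otimes\mathbf u_q^r$ has norm at most $n^{3r/2}$. So $W(\mathbf u_q)=-wT(\mathbf u_q)+o(1)$, and (10) gives $F^\circ_q=w\sigma\delta_q+o(1)$. The claim follows from (2) and $8^{-1/2}<0.36$. ■

*Proof of Proposition 1:* We first show that Algorithm 1 maintains (2). It holds initially, because $0\le T(\mathbf u_q)\le n^{2r+1}$.

By Lemma 1, each run in Step 2) is within $3\sqrt{\epsilon m}$ of $\boldsymbol\alpha^\circ$ with probability at least $0.6$. The selected vector is thus within $9\sqrt{\epsilon m}$, except with inverse polynomial probability. By (6) and Lemma 2, Step 3) applied to $\boldsymbol\alpha^\circ$ would give exactly $\zeta(F_q^\circ)$. Therefore

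$$\frac1M\sum_q\big(c_q-\zeta(F^\circ_q)\big)^2\le\frac2{2^rM}\cdot81\epsilon m=11016\,\epsilon<0.105^2.$$

The root-mean-square difference between $2\zeta^{-1}(c_q)$ and $\delta_q$ is then at most $4(0.105)+0.36=0.78$. Clipping cannot increase an error, so (2) holds with the new scale $0.8\sigma$.

The remaining slack lets us round $t_q$ to $O(\log n)$ bits. A slight increase of $\mu$ makes $\sqrt{\mu/n}$ rational. All training sets thus have rational coordinates of $O(\log m)$ bits.

After $O(\log n)$ rounds, $\sigma<1/n$, and at most a fraction $4/n^2$ of the rounded answers is wrong.

To remove these errors, use random self-reduction [13]. Choose independent uniform $\mathbf w_q\in(\mathbb F_p^n)^r$. For each $j=1,\dots,r+1$, run Algorithm 1 on the queries $\mathbf u_q+j\mathbf w_q\bmod p$, listed in random order. Each list is uniformly distributed and independent of its ordering. A given $q$ therefore receives a wrong answer with probability $o(1)$. Since $j\mapsto T(\mathbf u_q+j\mathbf w_q)$ is a polynomial of degree at most $r$ over $\mathbb F_p$, interpolation recovers $T(\mathbf u_q)$. A majority over $O(\log n)$ repetitions is correct for all $q$, except with inverse polynomial probability.

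There are $\mathrm{polylog}(n)$ training calls, each costing $O(M^{1+1/a(r)}n^c)=O(Mn^{c+1})$. ■

*Proof of Theorem 1:* We may take $c$ to be a positive integer. In each case below we choose $r$, put $\eta=1/a(r)$, and contradict the assumption by Proposition 1.

*Hypercliques.* Put

$$l_2=(h-1)(c+2)+1,\qquad r=\binom{l_2}{h-1},\qquad l_1=(h-1)a(r),\qquad n=\nu^{h-1}.$$

Fix a prime $p>r+1$. The $r$ arguments of the form correspond to the $(h-1)$-subsets $I\subset[l_2]$. Their coordinates correspond to tuples of $h-1$ vertices.

For each ordered $l_2$-clique $V$, give the entry of $\mathbf T$ indexed by the subtuples $(V_I)_I$ an independent uniform value in $\mathbb F_p$. All other entries are zero. Each $l_1$-tuple $U$ of vertices defines a query: a coordinate is $1$ if its tuple together with $U$ forms a clique on $l_1+h-1$ vertices, and $0$ otherwise. There are $\nu^{l_1}=M$ queries.

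An $h$-subset of $U\cup V$ either lies in $V$ or has at most $h-1$ vertices there. So the value at query $U$ is the sum of the entries of those $V$ that extend $U$ to an $(l_1+l_2)$-clique. It is zero if there is no such $V$, and uniform in $\mathbb F_p$ otherwise. We detect these cliques in time $O(Mn^{c+2})=O(\nu^{l_1+l_2-1})$, contrary to the hypothesis.

*Set cover.* Choose $r$ with $(c+2)H_2(1/r)<1/2$, where $H_2$ is the binary entropy. Split the universe into $U_1$ and $U_2$, with $|U_2|=\nu_2=\lfloor\nu/(a(r)+1)\rfloor$. The coordinates are the subsets $Y\subseteq U_2$ with $|Y|\le\nu_2/r+\Delta$. Thus $n=2^{(H_2(1/r)+o(1))\nu_2}$. Let the entry of $\mathbf T$ at $(Y_1,\dots,Y_r)$ be $1$ if these sets partition $U_2$, and $0$ otherwise.

To test for a cover by $t\le\nu$ sets, try all decompositions $t=t_1+\dots+t_r$. For $X\subseteq U_1$, let $u_X^l(Y)$ count the $t_l$-tuples of sets that avoid $X$ and cover $Y$. If $N(Z)$ is the number of sets avoiding $Z$, then

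$$u^l_X(Y)=\sum_{Z\subseteq Y}(-1)^{|Z|}N(X\cup Z)^{t_l}.$$

Each query $\mathbf u_X$ is therefore computable in time $n^2\mathrm{poly}(\nu)$.

By inclusion–exclusion, $\sum_X(-1)^{|X|}T(\mathbf u_X)$ counts pairs of a partition $(Y_l)$ and a sequence of $t$ sets such that the sequence covers $U_1$ and its $l$th group covers $Y_l$. A positive count certifies a cover. Conversely, given a cover, scan its sets and close a group whenever it has newly covered at least $\nu_2/r$ elements of $U_2$. Let the $r$th group take all remaining sets. This shows that the count is positive for some decomposition.

The count has $\mathrm{poly}(\nu)$ bits, so it can be tested modulo $\mathrm{poly}(\nu)$ primes in $(r+1,n]$. There are $2^{\nu-\nu_2}\ge M$ queries, which we process in batches of $M$. The total time is

$$2^{\nu-\nu_2}n^{c+2}\mathrm{poly}(\nu)=O(2^{\nu-\nu_2/2}).$$

The ratio $\nu_2/\nu$ does not depend on $\Delta$, contrary to the conjecture.

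*Regression.* Delete the positive parts in (5), (6), $L$, $L_3$, and $\zeta$. Then $\zeta$ is the identity, and every inequality above remains valid. ■

*Proof of Theorem 2:* Statement 3) is a special case of 2).

*3) implies 1).* We show by descending induction on the powers $\lambda$ of $Q$ that (8) holds with probability at least $0.99$. If $\lambda\ge m/\delta^2$, take $E_\lambda=\mathbf 0$. This is valid because $\|\mathbf K\boldsymbol\beta\|^2\le m\,\boldsymbol\beta'\mathbf K\boldsymbol\beta$.

For the inductive step, put $\mathbf A=\mathbf K+\lambda\mathbf I$ and $\boldsymbol\alpha^*=\mathbf A^{-1}\mathbf y$. Direct calculation gives

$$P(\boldsymbol\alpha)+D(\boldsymbol\alpha)=\frac{\|\mathbf y-\mathbf A\boldsymbol\alpha\|^2}{2\lambda},\qquad P^*=\tfrac12N_\lambda(\boldsymbol\alpha^*)^2.$$

Suppose the three calls that produce a candidate all succeed. This has probability above $0.6$. Since $N_\lambda(\mathbf A^{-1}\mathbf v)\le\|\mathbf v\|/\sqrt\lambda$ for all $\mathbf v$, (8) gives $N_\lambda(\boldsymbol\alpha^*-\boldsymbol\beta)\le\delta N_\lambda(\boldsymbol\beta)$. The gap bound then yields

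$$\|\mathbf y-\mathbf A\boldsymbol\alpha\|\le2\delta^2\sqrt\lambda\,N_\lambda(\boldsymbol\beta),\qquad N_\lambda(\boldsymbol\alpha-\boldsymbol\beta)\le2\delta N_\lambda(\boldsymbol\beta).$$

The candidate differs from $\mathbf K\boldsymbol\beta$ by

$$(\mathbf y-\mathbf A\boldsymbol\alpha)-\big[E_\lambda(\boldsymbol\alpha-\boldsymbol\beta)-\mathbf K(\boldsymbol\alpha-\boldsymbol\beta)\big],$$

which has norm at most $4\delta^2\sqrt\lambda\,N_\lambda(\boldsymbol\beta)$. Selection raises the success probability to $0.99$ and at most triples the error. As $N_\lambda\le\sqrt Q\,N_{\lambda/Q}$ and $12\delta Q=1$, this proves (8) for $\lambda/Q$.

The procedure $E_1$ satisfies (7). Its recursion has branching $2c_0$ and depth $\lceil\log_Q(m/\delta^2)\rceil$. It therefore makes $O(m^{\log(2c_0)/\log Q})$ training calls. This exponent tends to zero as $Q$ grows.

*1) implies 2).* We begin with two normalizations. First, repeat each pattern $R$ times with weight $\beta_i/R$, and average the $R$ answers. This does not increase $N_1$, and it divides the error bound by $\sqrt R$. Hence summation on $O(m/\delta^2)$ patterns achieves

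$$\|\mathbf f-\mathbf K\boldsymbol\beta\|\le\delta N_1(\boldsymbol\beta).\tag{11}$$

With the selection rule and logarithmic overhead, all calls below succeed with probability $0.99$. In the analysis, we replace failed answers by exact ones.

Second, replace each training pattern by $\lceil C\rceil$ copies with loss $\ell_i/\lceil C\rceil$. Adding the coefficients of the copies preserves $P$ and, by convexity, does not increase $D$. So we may assume that all losses are 1-smooth.

Consider any objective $D$ of the form (1), with each $h_i$ being 1-strongly convex and finite at zero. This class contains the subproblems of Algorithm 2. Write $g=D-\min D$, and let $\boldsymbol\alpha^*$ be the minimizer. Then

$$N_1(\boldsymbol\alpha-\boldsymbol\alpha^*)^2\le2g(\boldsymbol\alpha).\tag{12}$$

Since $K_{ii}\le1$, moving $\alpha_i$ halfway to a value $a$ changes $D$ by at most

$$\tfrac12\big[(a-\alpha_i)(\mathbf K\boldsymbol\alpha)_i+h_i(a)-h_i(\alpha_i)\big].\tag{13}$$

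With $a=\alpha_i^*$, these bounds sum to at most $-g(\boldsymbol\alpha)/2$. Exact minimization in a random coordinate thus multiplies the expected error by at most $1-1/(2m)$, as in [16].

*Algorithm 2 returns a point with $\mathbb Eg\le g(\mathbf 0)/2$.* We use induction on $m$. The base case follows from the preceding bound. In a general round, let $\boldsymbol\gamma^B$ be the exact minimizing update on $B$. It is at least as good as successive minimizations in the sampled coordinates, so

$$\mathbb Eg(\boldsymbol\alpha+\boldsymbol\gamma^B)\le\Big(1-\frac1{4Q}\Big)g(\boldsymbol\alpha).$$

Put $\mathbf e=\mathbf f-\mathbf K\boldsymbol\alpha$ and $\delta=1/(256Q)$. Up to a constant, the subproblem in Step 4) is $D(\boldsymbol\alpha+\boldsymbol\gamma)+\mathbf e'\boldsymbol\gamma$. By induction, conditionally on $\boldsymbol\alpha$, $\mathbf e$, and $B$,

$$\mathbb E\big[g(\boldsymbol\alpha+\boldsymbol\gamma)+\mathbf e'\boldsymbol\gamma\big]\le\tfrac12g(\boldsymbol\alpha)+\tfrac12\big[g(\boldsymbol\alpha+\boldsymbol\gamma^B)+\mathbf e'\boldsymbol\gamma^B\big].$$

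Abbreviate the errors at $\mathbf 0$, $\boldsymbol\alpha$, and $\boldsymbol\alpha+\boldsymbol\gamma$ by $g_0$, $g$, and $g^+$. From (12),

$$N_1(\boldsymbol\alpha)^2\le4(g_0+g),\qquad\|\boldsymbol\gamma^B\|^2\le8g,\qquad\|\boldsymbol\gamma\|^2\le4(g+g^+).$$

It follows that $\frac12|\mathbf e'\boldsymbol\gamma^B|+|\mathbf e'\boldsymbol\gamma|\le\delta(3g_0+7g+2g^+)$. Taking expectations gives $(1-2\delta)\mathbb Eg^+\le(1-25\delta)\mathbb Eg+3\delta g_0$, and hence

$$\mathbb Eg^+\le(1-16\delta)\,\mathbb Eg+4\delta g_0.$$

After $32Q$ rounds, $\mathbb Eg\le(e^{-2}+\frac14)g_0\le g_0/2$.

The algorithm makes $32Q$ recursive calls of size at most $2m/Q$, and a bounded number of summation calls of size $O(m)$ before boosting. Since $\log(32Q)/\log(Q/2)\to1$ and $\tau\ge1$, it admits exponent $\tau$.

*From dual error to duality gap.* Now put $\delta=\sqrt\epsilon/40$ and start from $\boldsymbol\alpha_0=\mathbf f_0=\mathbf 0$. In round $j$, apply Algorithm 2 to

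$$\tfrac12\boldsymbol\gamma'\mathbf K\boldsymbol\gamma+\mathbf f_j'\boldsymbol\gamma+\sum_ih_i(\alpha_{j,i}+\gamma_i).$$

Set $\boldsymbol\alpha_{j+1}=\boldsymbol\alpha_j+\boldsymbol\gamma$. Obtain $\mathbf f_{j+1}$ by adding to $\mathbf f_j$ an estimate (11) of $\mathbf K\boldsymbol\gamma$.

Let $\mathbf e_j=\mathbf f_j-\mathbf K\boldsymbol\alpha_j$. Let $g_j$ and $\bar g_j$ be the errors of $\boldsymbol\alpha_j$ and $\boldsymbol\alpha_{j+1}$ for the perturbed objective $D(\boldsymbol\alpha)+\mathbf e_j'\boldsymbol\alpha$. Then $\mathbb E\bar g_j\le\mathbb Eg_j/2$. Also $g_0\le P^*$, because $h_i(0)\le0$. By (12),

$$\|\mathbf e_{j+1}-\mathbf e_j\|\le\sqrt2\,\delta\big(\sqrt{g_j}+\sqrt{\bar g_j}\big).$$

Adding a linear term of norm $b$ to the objective raises an error $\bar g$ to at most

$$\sup_{x\ge0}\big[\bar g-x+\sqrt2\,b(\sqrt{\bar g}+\sqrt x)\big]=\big(\sqrt{\bar g}+b/\sqrt2\big)^2,$$

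again by (12). Therefore $\sqrt{g_{j+1}}\le\sqrt{\bar g_j}+\delta(\sqrt{g_j}+\sqrt{\bar g_j})$. Minkowski's inequality gives

$$\mathbb Eg_j\le0.64^jP^*,\qquad\mathbb E\|\mathbf e_j\|^2\le150\,\delta^2P^*.$$

Stop at $j=O(\log(m/\epsilon))$, and write $\boldsymbol\alpha=\boldsymbol\alpha_j$ and $\mathbf f=\mathbf f_j$. The functions $\psi_i(z)=\ell_i(z)+h_i(\alpha_i)+\alpha_iz$ are nonnegative and 1-smooth. Consequently $\psi_i(z+b)\le2\psi_i(z)+b^2$.

Apply (13) to the perturbed objective, with $a$ equal to minus the derivative of $\ell_i$ at $f_i$. The bound equals $-\psi_i(f_i)/2$, so $\psi_i(f_i)\le2g_j$. Hence

$$P(\boldsymbol\alpha)+D(\boldsymbol\alpha)=\sum_i\psi_i((\mathbf K\boldsymbol\alpha)_i)\le4mg_j+\|\mathbf e_j\|^2.$$

The right side has expectation at most $\epsilon P^*/10$, and Markov's inequality gives the required success probability. The added summation calls have size $O(m/\epsilon)$, which gives the stated time. ■

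*Proof of Corollary 1:* By Theorem 2, Gaussian summation admits exponent $\tau$. Fix a prime $p>r+1$, and consider a form and queries with entries in $\{0,\dots,p-1\}$.

Give weight $\chi(\mathbf s)T_{\mathbf i}$ to each point $(s_1\mathbf e_{i_1},\dots,s_r\mathbf e_{i_r})$. These weights $\boldsymbol\beta$ sum to zero, so a bias has no effect. Their expansion is

$$F(\mathbf x)=2^re^{-(r+\|\mathbf x\|^2)/2}\sum_{\mathbf i}T_{\mathbf i}\prod_l\sinh(x^l_{i_l}).$$

It is $O(1)$ at each weighted point, so $N_1(\boldsymbol\beta)^2=O(n^r)$.

Represent a query by the point $x^l_i=\operatorname{arcsinh}(u^l_i/\sqrt n)$, with weight zero. Then $\|\mathbf x\|^2\le rp^2$, and $F(\mathbf x)$ equals $T(\mathbf u)$ times a known factor of order $n^{-r/2}$. Rounding the coordinates to $O(\log n)$ bits changes this negligibly.

Each wrongly rounded value contributes $\Omega(n^{-r})$ to the squared error in (7). So only $O(n^{2r})$ values are wrong. With $n^{2r+1}$ queries this is a vanishing fraction, and the self-reduction in the proof of Proposition 1 corrects all of them modulo $p$.

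Finally, use the clique construction from the proof of Theorem 1 with $h=2$, $l_2=r$, $l_1=2r$, and $n=\nu$, padding the list of queries. Taking $\eta=1/r$, the time is

$$O\big(\nu^{(2r+1)(\tau+1/r)+c+1}\big)=O(\nu^{2\tau r+c_1}).\qquad■$$
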